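\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vdm}{\mathop{\mathrm{vdm}}}
\newcommand{\VDM}{\mathop{\mathrm{VDM}}}
\newcommand{\rank}{\mathop{\mathrm{rank}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{On unions of tensor product grids and Padua-like points in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Vandermonde matrix of total degree $n$ has maximal rank on a union of tensor product grids in $\bbR^d$, provided that the nodes are generic and that each grid has at most $n/C_d$ nodes in each direction. For $d\ge2$ this range is optimal up to the constant $C_d$. As an application, we show that for every $n$ the cube contains a unisolvent set made of at most $K_d$ grids, where $K_d$ does not depend on $n$. These sets, whose nodes are not explicit, can be chosen asymptotically Fekete.
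\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper takes up a question suggested by \cite{BMW09,DU14}: can the structure of the Padua points exist in more than two variables? We first recall what this structure is.

The Padua points of degree $n$ are
\[
\left(\cos\frac{i\pi}{n},\ \cos\frac{j\pi}{n+1}\right),\qquad 0\le i\le n,\quad 0\le j\le n+1,\quad i\equiv j \pmod 2 .
\]
They are unisolvent for the bivariate polynomials of total degree at most $n$, with Lebesgue constant $O(\log^2 n)$ \cite{BCM06}. The even indices give one tensor product grid and the odd indices give another. Thus two grids suffice in every degree, although the polynomial space is not a tensor product.

Letting the nodes of the two grids vary gives the \emph{Padua-like points}. Bos, De Marchi and Waldron \cite{BMW09} conjectured a factorization of their Vandermonde determinant, and De Marchi and Usevich \cite{DU14} proved it. Unisolvence for interlacing nodes was established in \cite{PD15,Flo17}; see also \cite{CGW21}.

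In dimension $d\ge3$, the Lissajous--Chebyshev nodes of \cite{DE17} consist of few grids, but their interpolation spaces are not those of total degree. Brown \cite{Bro26} expands multivariate Vandermonde determinants as signed sums of separated terms, which does not decide whether they vanish. For total degree one can place unisolvent sets of degrees $0,\ldots,n$ on $n+1$ parallel hyperplanes. Starting from the Padua points, this classical construction uses $O(n^{d-2})$ grids. We are not aware of an earlier bound independent of $n$, even for $d=3$.

We show that a bounded number of grids suffices in every dimension, and that their sizes can be prescribed almost freely. If all sides are at most $n/C_d$ and the total number of points is correct, then the union is unisolvent for generic nodes (Theorem~\ref{thm:main}). The nodes can be chosen so that the Vandermonde determinant is, at the scale of the transfinite diameter, as large as that of the Fekete points (Corollary~\ref{cor:padua}). These are existence results, and we do not estimate the Lebesgue constants.

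The closest statement that we know is the theorem of Alexander and Hirschowitz \cite{AH00}: generic multiple points of multiplicity at most $m$ give maximal rank in every degree above a threshold depending on $m$. Theorem~\ref{thm:main} is an analogue for grids with a threshold linear in $m$. Note that a grid of side $m$ imposes $m^d$ conditions and has only $dm$ parameters. Our proof borrows the principle of the differential Horace method \cite{AH00,Eva07}, namely to degenerate at different speeds so that each hyperplane receives exactly the right number of conditions. It also uses Hua's theorem on Waring's problem for polynomials.

\section{Notation}
We write $[h]=\{0,\ldots,h-1\}$. Let $\Pi_n^d$ be the space of real polynomials of degree at most $n$ in $\bfz=(z_1,\ldots,z_d)$, let $\calB_n$ be its monomial basis, and let $N_d(n)=\binom{n+d}{d}$ be its dimension. For a finite set $\calA\subset\bbR^d$, the matrix of the values of $\calB_n$ on $\calA$ is $\VDM(\calA,\calB_n)$. When it is square, its determinant is $\vdm(\calA,\calB_n)$. A system of $\dim P$ homogeneous linear conditions on a space $P$ is \emph{unisolvent} if only $0$ satisfies it.

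A \emph{format} is a tuple $(a_1,\ldots,a_d)$ of positive integers, called its \emph{sides}. Its \emph{volume} is $a_1\cdots a_d$. A \emph{grid} of this format is a set $X_1\times\cdots\times X_d$ with $X_i\subset\bbR$ and $|X_i|=a_i$. The elements of the $X_i$ are its \emph{nodes}. A property of a family of grids of given formats holds for \emph{generic} nodes if it holds outside the zero set of a nonzero polynomial in all their nodes.

A space $L$ of linear functionals on $\bbR[\bfz]$ has \emph{width at most $m$} if it annihilates an ideal $(q_1(z_1),\ldots,q_d(z_d))$, where the $q_i$ are nonzero and have degree at most $m$. For a sum of such spaces the bounds on the widths add. If their polynomials $q_1$ are pairwise coprime, the sum is direct, by the Chinese remainder theorem.

We say that a system of conditions depending on a parameter \emph{tends to} another system if, after an invertible linear recombination depending on the parameter, its functionals converge pointwise to those of the other system. If the limit is unisolvent on a finite-dimensional space, then so are the systems sufficiently close to the limit.

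\section{Vandermonde matrices on unions of grids}
\subsection{The main result}
\begin{theorem}\label{thm:main}
For every $d\ge1$ there is an integer $C_d\ge1$ with the following property. Let $m\ge1$ and $n\ge C_dm$ be integers. Consider any finite family of formats with all sides at most $m$, and let $V$ be its total volume. Then, for generic nodes, the union $\calA\subset\bbR^d$ of grids of these formats satisfies
\[
\rank\VDM(\calA,\calB_n)=\min\{V,N_d(n)\}.
\]
In particular, $\vdm(\calA,\calB_n)\ne0$ if $V=N_d(n)$.
\end{theorem}
{\bf Remark}. The nodes may therefore be drawn independently from any probability density. They may also be required to interlace in any given order.

For the induction on $d$ we need a stronger statement.

\begin{proposition}\label{prop:main}
For every $d\ge1$ there is an integer $C_d\ge d$ with the following property. Let $m\ge1$ and $n\ge C_dm$, and let $L$ have width at most $m$. Consider a family of formats with sides at most $m$ and total volume $N_d(n)-\dim L$. Then, for generic nodes, the conditions given by $L$ and by vanishing on the grids are unisolvent on $\Pi_n^d$.
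\end{proposition}

Both statements say that some minor is a nonzero polynomial in the nodes, so it is enough to find one good choice of nodes. Theorem~\ref{thm:main} follows from Proposition~\ref{prop:main}. Indeed, if $V\le N_d(n)$, we add grids consisting of one point and take $L=0$. If $V>N_d(n)$, we keep whole grids as long as their total volume does not exceed $N_d(n)$. We then fix the nodes of the next grid, and let $L$ be spanned by the evaluations at the missing number of its points.

\subsection{Four lemmas}
The first lemma assembles unequal grids into a set containing a prescribed box. Its proof is a sorting argument of the kind used in \cite{MM67}.

\begin{lemma}\label{lem:merge}
Let $h_1,\ldots,h_d$ be positive integers. Consider a finite family of formats with $a_i\le h_i$ for all $i$ and with total volume at least $4^dh_1\cdots h_d$. Then some subfamily can be realized by pairwise disjoint grids whose union $D$ satisfies
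\[
[h_1]\times\cdots\times[h_d]\subset D\subset[2h_1]\times\cdots\times[2h_d].
\]
\end{lemma}
\begin{proof}
We use induction on $d$, starting from the trivial case $d=0$, in which a grid is a point. Call $a_d$ the height and $(a_1,\ldots,a_{d-1})$ the base of a format, and put $B=h_1\cdots h_{d-1}$. Sort the formats by decreasing height. Cut the list into consecutive batches, closing a batch as soon as its bases have total volume at least $4^{d-1}B$. In every batch, including a possible unclosed last one, the bases have total volume at most $2\cdot4^{d-1}B$.

Let $\ell_i$ be the least height in the $i$-th closed batch, and let $\ell_0=h_d$. All heights in batch $i$ are at most $\ell_{i-1}$. Hence
\[
4^dBh_d\le2\cdot4^{d-1}B\,(\ell_0+\ell_1+\ell_2+\cdots),
\]
and so $\ell_1+\ell_2+\cdots\ge h_d$. Let $k$ be the least index with $\ell_1+\cdots+\ell_k\ge h_d$. Then $\ell_0+\cdots+\ell_{k-1}<2h_d$. We can thus choose disjoint sets $Z_1,\ldots,Z_k\subset[2h_d]$ with $|Z_i|=\ell_{i-1}$, and subsets $Z_i'\subset Z_i$ with $|Z_i'|=\ell_i$, such that the $Z_i'$ cover $[h_d]$. For $i\le k$, apply the induction assumption to the bases of batch $i$. Complete each selected base by a set $X_d$ of the required size with $Z_i'\subset X_d\subset Z_i$.
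\end{proof}

In the rest of this subsection $d\ge2$, $e=d-1$, and $\bfz=(\bfy,x)$ with $\bfy\in\bbR^e$.

A \emph{reservoir} of side $\mu$ and height $H$ consists of $2^e$ sets $D_\sigma$, $\sigma\in\{0,1\}^e$, obtained from disjoint subfamilies by Lemma~\ref{lem:merge}, with
\[
[\mu]^e\times[H]\subset D_\sigma\subset[2\mu]^e\times[2H].
\]
Its \emph{level} $k\in[2H]$ consists of the sections of all the $D_\sigma$ at last coordinate $k$. The level is \emph{full} if $k<H$ and \emph{spare} otherwise. A spare level may be empty, and every level has at most $4^e\mu^e$ points.

We regard the coordinates of $D_\sigma$ as indices, and assign $\bfy$-nodes to them. Choose distinct nonzero numbers $u_j$ for $j\in[\mu]$ and $u_{j,\sigma}$ for $\mu\le j<2\mu$. For small $\varepsilon>0$, the index $j$ in coordinate $l\le e$ of $D_\sigma$ receives the node
\begin{equation}\label{eq:nodes}
u_j+\sigma_l\,\varepsilon^{(\mu-j)(\mu^e+\mu^{l-1})}\quad\text{if }j<\mu,\qquad\qquad u_{j,\sigma}\quad\text{if }j\ge\mu .
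\end{equation}
A level then becomes a family of disjoint sets $S_\sigma\subset\bbR^e$. We put
\[
q(t)=\prod_{j<\mu}(t-u_j)^2\prod_{j\ge\mu,\ \sigma}(t-u_{j,\sigma}),\qquad J=(q(y_1),\ldots,q(y_e)),
\]
so that $\deg q=(2+2^e)\mu\le2^d\mu$. We also write $\one=(1,\ldots,1)$.

The next lemma shows that a full level can pass any number $r\le\mu^e$ of its conditions to a second polynomial. It is essential that the nodes \eqref{eq:nodes}, which are common to all levels, do not depend on $r$.

\begin{lemma}\label{lem:transfer}
Fix a level of a reservoir of side $\mu$, and let $b=\sum_\sigma|S_\sigma|$.
\begin{itemize}
\item[(a)] Every sequence $\varepsilon\to0$ has a subsequence along which the conditions $f=0$ on $\bigcup_\sigma S_\sigma$ tend to $L'f=0$. Here $L'$ is a space of functionals of dimension $b$ that annihilates $J$.
\item[(b)] Let the level be full and let $0\le r\le\mu^e$. Then there is $\gamma>0$ such that the conditions
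\begin{equation}\label{eq:coupled}
f=0\ \text{ on }S_\sigma\quad(\sigma\ne\one),\qquad f+\varepsilon^\gamma\widetilde f=0\ \text{ on }S_\one
\end{equation}
on a pair $f,\widetilde f\in\bbR[\bfy]$ tend to $L'f=0$, $L''\widetilde f=0$. Here $L'$ and $L''$ annihilate $J$ and have dimensions $b-r$ and $r$. If $r=N_e(s)$ with $s<\mu$, then $L''$ is unisolvent on $\Pi_s^e$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $q_{l,\varepsilon}$ be the monic polynomial whose simple roots are all the nodes \eqref{eq:nodes} in coordinate $l$. Then $q_{l,\varepsilon}\to q$. The $b$ evaluations annihilate the ideal $J_\varepsilon$ generated by the $q_{l,\varepsilon}(y_l)$. The values on the monomials $\bfy^\beta$, $\beta\in[\deg q]^e$, are coordinates on the annihilator of $J_\varepsilon$, and also on that of $J$. Choose a basis of the span of the evaluations that is orthonormal in these coordinates, and pass to a subsequence along which its coordinates converge. The remainder of any polynomial modulo $J_\varepsilon$ converges to its remainder modulo $J$. Hence the basis converges to $b$ independent functionals annihilating $J$.

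(b) The points whose index lies outside $[\mu]^e$ have a coordinate $u_{j,\sigma}$. Their limits are distinct, and differ from the points $\bfu_p=(u_{p_1},\ldots,u_{p_e})$, $p\in[\mu]^e$. Since $\gamma>0$, their conditions tend to evaluations of $f$.

The $2^e$ points with index $p\in[\mu]^e$ are the corners of a small box at $\bfu_p$. This box has volume $\varepsilon^{v(p)}$, where
\[
v(p)=\sum_{l=1}^e(\mu-p_l)(\mu^e+\mu^{l-1})=\mathrm{const}-\mu^e|p|-\sum_{l=1}^ep_l\mu^{l-1}
\]
and $|p|=p_1+\cdots+p_e$. The last sum lies in $[\mu^e]$ and determines $p$. So the $v(p)$ are distinct positive integers, and $|p|<|p'|$ implies $v(p)>v(p')$. Choose a non-integer $\gamma>0$ such that $v(p)>\gamma$ for exactly $r$ indices $p$.

For $\rho\in\{0,1\}^e$, let $\Delta^\rho f$ be the tensor divided difference of order $\rho$ on the box, based at $\bfu_p$. It converges to $\partial^\rho f(\bfu_p)$. By Newton's formula, the conditions \eqref{eq:coupled} at the corners are equivalent to
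\[
\Delta^\rho f=0\quad(\rho\ne\one),\qquad \varepsilon^{v(p)}\Delta^{\one}f+\varepsilon^\gamma\widetilde f(\bfu_p')=0,
\]
where $\bfu_p'$ is the corner opposite to $\bfu_p$. The last condition tends to $\widetilde f(\bfu_p)=0$ if $v(p)>\gamma$, and to $\partial^{\one}f(\bfu_p)=0$ otherwise. All the limit functionals are independent, and they annihilate $J$ because each $u_j$ is a double root of $q$.

If $r=N_e(s)$ with $s<\mu$, then $L''$ is spanned by the evaluations on the triangular grid $\{\bfu_p:|p|\le s\}$. This grid is unisolvent for $\Pi_s^e$, since its matrix in the Newton basis is triangular with nonzero diagonal.
\end{proof}

The third lemma supplies the $x$-nodes. Let $\{0,\ldots,n\}$ be partitioned into nonempty sets $\Gamma$, called \emph{chains}. If $s$ is not the least element of its chain, we denote by $s^-$ the next smaller one. Let $k_\Gamma(t)$ be the number of elements of $\Gamma$ greater than $t$.

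\begin{lemma}\label{lem:chains}
Fix distinct real numbers $c_\Gamma$, and a real $\theta_s\ne0$ whenever $s^-$ exists. There are polynomials $P_s(x)$ of degree $n-s$ and real numbers $x_s,x_s'$, depending on $\tau>0$, with the following property. Identify $\Pi_n^d$ with $\bigoplus_{s=0}^n\Pi_s^e$ by $f=\sum_sP_s(x)f_s(\bfy)$. Then for $s\in\Gamma$, after multiplication by nonzero scalars independent of $f$,
\[
f(\cdot,x_s)\to f_s,\qquad f(\cdot,x_s')\to f_s+\theta_sf_{s^-},\qquad \partial_x^{k_\Gamma(s)}f(\cdot,c_\Gamma)\to f_s
\]
as $\tau\to0$ with $f_0,\ldots,f_n$ fixed. The second limit is asserted when $s^-$ exists.
\end{lemma}
\begin{proof}
With constants $\omega_t\ne0$ to be chosen, put
\[
P_t(x)=\omega_t\,\tau^{3^t}\prod_\Gamma(x-c_\Gamma)^{k_\Gamma(t)} .
\]
This polynomial has degree $n-t$. Fix $s\in\Gamma$ and $0<\xi\le3^s$. Then
\[
P_t(c_\Gamma+\tau^\xi)\sim\omega_t\,\pi_{t}\,\tau^{\nu(t)},\qquad \nu(t)=3^t+\xi k_\Gamma(t),
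\]
where $\pi_{t}=\prod_{\Gamma'\ne\Gamma}(c_\Gamma-c_{\Gamma'})^{k_{\Gamma'}(t)}\ne0$. For $t>s$ we have $k_\Gamma(s)-k_\Gamma(t)\le t-s$, and therefore
\[
\nu(t)-\nu(s)\ge3^s\left(3^{t-s}-1-(t-s)\right)>0 .
\]

Define $x_s=c_\Gamma+\tau^\xi$ with $\xi=3^s$. For $t<s$ we have $k_\Gamma(t)\ge k_\Gamma(s)+1$, so $\nu(t)-\nu(s)\ge3^t>0$. This gives the first limit.

Define $x_s'$ in the same way with $\xi=3^s-3^{s^-}$. For $s^-\le t<s$ we get $\nu(t)-\nu(s)=3^t-3^{s^-}$. For $t<s^-$ we get $\nu(t)-\nu(s)\ge3^t+3^s-2\cdot3^{s^-}>0$. Thus $\nu$ is minimal exactly at $s$ and $s^-$. The second limit follows if the constants are chosen successively along each chain so that $\omega_{s^-}\pi_{s^-}=\theta_s\omega_s\pi_s$.

Finally, the derivative of order $k_\Gamma(s)$ of $P_t$ at $c_\Gamma$ vanishes for $t<s$. It is a nonzero multiple of $\tau^{3^s}$ for $t=s$, and it is $O(\tau^{3^t})$ for $t>s$.
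\end{proof}

The last lemma is arithmetical. We use the following theorem of Hua, which combines the asymptotic formula of \cite{Hua38} with the lower bound for the singular series in \cite{Hua40}. \emph{Let $\varphi$ be an integer-valued polynomial of degree $e\ge1$ with positive leading coefficient, and suppose that $\varphi$ is not constant modulo any integer greater than $1$. Let $R_g(T)$ be the number of solutions of $\varphi(s_1)+\cdots+\varphi(s_g)=T$ in nonnegative integers. Then, for every sufficiently large fixed $g$, the ratio $R_g(T)/T^{g/e-1}$ lies between two positive constants for all large integers $T$.} (The case $e=1$ is elementary.) The theorem applies to $\varphi(s)=N_e(s)$, because this polynomial takes the values $0$ and $1$ at $s=-1$ and $s=0$.

\begin{lemma}\label{lem:waring}
There are $g\ge2$ and $\eta>0$, depending only on $e$, such that the following holds for all large $n$. If $E$ is a set of at most $\eta n$ integers, then every integer $T\in[N_e(n)/2,N_e(n)]$ can be written as
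\[
T=N_e(s_1)+\cdots+N_e(s_g)
\]
with distinct $s_1,\ldots,s_g\in\{0,\ldots,n\}\setminus E$.
\end{lemma}
\begin{proof}
Take $g\ge e+2$ so large that Hua's theorem holds for $g-2$, $g-1$ and $g$ summands. Then $R_g(T)\ge cn^{g-e}$ for some $c>0$, and every solution has all $s_i\le n$. Also $R_j(T')=O(n^{j-e})$ for $j\in\{g-2,g-1\}$, uniformly in $T'\le N_e(n)$. Hence $O(|E|n^{g-1-e})$ solutions have an entry in $E$, and $O(n\cdot n^{g-2-e})$ solutions have two equal entries. For small $\eta$ and large $n$ some solution remains.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
We use induction on $d$. For $d=1$ take $C_1=1$. A functional in $L$ is determined by its values on $\Pi^1_{m-1}$, so $L$ imposes $\dim L$ independent conditions on $\Pi_n^1$. Their common kernel, like any finite-dimensional space of functions, has a unisolvent set of points. We divide this set into grids of the given sizes.

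Now let $d\ge2$ and $e=d-1$. We shall distribute the conditions among $f_0,\ldots,f_n$ so that $f_s$ receives exactly $N_e(s)$ of them. Three reservoirs will correct the rounding errors. A fourth will serve the small degrees $s$, to which the induction assumption does not apply. Implied constants depend only on $d$, and $n/m$ is assumed sufficiently large in terms of $d$. This assumption defines $C_d$.

\medskip\noindent{\it Step 1. Reduction to Taylor conditions.}
For $0\ne\lambda\in L$, let $\beta(\lambda)$ be the lexicographically least $\beta$ with $\lambda(\bfz^\beta)\ne0$. If $\beta_i\ge m$, then $\bfz^\beta$ is congruent modulo $q_i$ to a combination of its proper divisors. Hence $\beta(\lambda)\in[m]^d$. By elimination, $L$ has a basis whose exponents $\beta(\lambda)$ are distinct. They form a set $F\subset[m]^d$.

Let $G_t(\bfz)=(t^{w_1}z_1,\ldots,t^{w_d}z_d)$, where $w_i=(n+1)^{d-i}$. As $t\to0$, the conditions $L(f\circ G_t)=0$ on $\Pi_n^d$ tend to
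\begin{equation}\label{eq:taylor}
\partial^\beta f(0)=0,\qquad\beta\in F .
\end{equation}
The map $G_t$ preserves $\Pi_n^d$ and takes grids to grids of the same format. So it suffices to treat the conditions \eqref{eq:taylor} in place of $L$. For $k\in[m]$ we put $F_k=\{\beta\in[m]^e:(\beta,k)\in F\}$.

\medskip\noindent{\it Step 2. The reservoirs.}
Fix an integer $A$, depending only on $d$, such that for all integers $\mu\ge1$ and $s\ge A\mu$
\begin{equation}\label{eq:A}
s\ge2^{d+2}C_e\,\mu\qquad\text{and}\qquad N_e(s)\ge4^d\mu^e .
\end{equation}
Choose $h\in\{Am,Am+1,Am+2\}$ so that $M=n+1-h$ is divisible by $3$.

Using Lemma~\ref{lem:merge} repeatedly, we form three reservoirs $\mathcal R_0,\mathcal R_1,\mathcal R_2$ of side $m$ and height $M/3$, and a reservoir $\mathcal R_*$ of side $h$ and height $h$. This is possible because each application requires and uses a volume $O(m^en)$, while the family has volume at least $N_d(n)-m^d$. We take the numbers $u$ of all four reservoirs distinct. The indices of $\mathcal R_0,\mathcal R_1,\mathcal R_2$ are read modulo $3$.

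The remaining grids are called \emph{free}. Their total volume $W$ satisfies
\begin{equation}\label{eq:W}
W\ge\tfrac12N_d(n)\ge\frac{n}{2d}\,N_e(n).
\end{equation}

Let $g$ and $\eta$ be as in Lemma~\ref{lem:waring}. Divide the \emph{positions} $1,\ldots,M$ into blocks
\[
I_i=\{ig+1,\ldots,(i+1)g\}\quad(0\le i<h),\qquad I_h=\{hg+1,\ldots,M\}.
\]
We assign every level and every $F_k$ to exactly one position, as follows.
\begin{itemize}
\item Position $j$ receives a full level of $\mathcal R_j$ and a spare level of $\mathcal R_{j+1}$.
\item For $i<h$, the first position of $I_i$ also receives a spare level of $\mathcal R_*$, and its last position receives a full level of $\mathcal R_*$.
\item For $k\in[m]$, position $hg+1+k$ also receives $F_k$.
\end{itemize}
Let $b_j$ be the total number of points and Taylor conditions so assigned to position $j$. Put $\mu_j=h$ for $j\le hg$ and $\mu_j=m$ otherwise. Then $b_j\le4^d\mu_j^e$.

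\medskip\noindent{\it Step 3. Ordering the free layers.}
A free grid of format $(a_1,\ldots,a_d)$ consists of $a_d$ \emph{layers}, one for each of its $x$-nodes. A layer is a grid in $\bbR^e$, of volume at most $m^e$. Number all free layers $1,2,\ldots$, grid after grid, so that their volumes do not increase. Then rearrange them: first those with numbers congruent to $1$ modulo $m$, then those congruent to $2$, and so on, each class in increasing order. We claim that
\begin{quote}
$(*)$\quad a run of consecutive layers in the new order, of total volume at most $N_e(n)$, contains at most one layer of each grid.
\end{quote}
Suppose that a run contains layers $k$ and $k'$ of one grid, with $k$ coming first. As $0<|k-k'|<m$, they lie in different classes. So the run contains all the layers $k,k+m,\ldots$ and $k',k'-m,\ldots$. For every layer $i\ge m$, one of these numbers $t$ satisfies $t\le i<t+m$, and layer $t$ is at least as large as layer $i$. The run therefore has volume at least $(W-m^d)/m$. By \eqref{eq:W} this exceeds $N_e(n)$, which proves $(*)$.

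Let $\Sigma$ be the set of volumes of the initial runs in the new order. It contains $0$ and $W$, and its consecutive elements differ by at most $m^e$.

\medskip\noindent{\it Step 4. Balancing.}
Put $r_j^*=N_e(i)$ if $j$ is the last position of a block $I_i$ with $i<h$, and $r_j^*=0$ otherwise. Note that $r_j^*\le h^e$. We shall number the degrees $h,\ldots,n$ as $s_1,\ldots,s_M$, and we write
\[
Q_j=\sum_{l=1}^{j}\left(N_e(s_l)-b_l+r_l^*\right),\qquad Q_0=0 .
\]
For $i=0,\ldots,h-1$ in turn, we choose distinct unused degrees $s_j\ge\eta n/2$, $j\in I_i$, such that
\[
T_i:=\sum_{j\in I_i}N_e(s_j)\in[N_e(n)/2,N_e(n)]\qquad\text{and}\qquad Q_{(i+1)g}\in\Sigma .
\]
To see that this is possible, observe that $Q_{(i+1)g}=Q_{ig}+T_i+O(m^e)$, where the last term does not depend on the choice. As $T_i$ runs through its range, this expression runs through more than $m^e$ consecutive integers. They lie in $[0,2hN_e(n)]$, which is contained in $[0,W]$ by \eqref{eq:W}. Hence one of them belongs to $\Sigma$. The corresponding $T_i$ is attained by Lemma~\ref{lem:waring}, because at most $\eta n/2+1+gh\le\eta n$ degrees are excluded.

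The remaining degrees in $\{h,\ldots,n\}$ go to $I_h$. Within each block we order the $s_j$ decreasingly. As chains we take
\[
\Gamma_i=\{s_j:j\in I_i\}\cup\{i\}\quad(0\le i<h),\qquad\Gamma_h=\{s_j:j\in I_h\}.
\]
Since $\eta n/2\ge Ah$ and $h\ge Am$, we have $s_j\ge A\mu_j$ for all $j$. By \eqref{eq:A}, the sequence $Q_j$ is nondecreasing. Also $\sum_{s=0}^nN_e(s)=N_d(n)$, so that $Q_M=N_d(n)-\sum_jb_j=W$.

Let $r_j$ be the least nonnegative integer with $Q_j+r_j\in\Sigma$. Then $r_j<m^e$, and $r_j=0$ both for $j=0$ and at the end of every block. We assign to position $j$ the run of free layers between $Q_{j-1}+r_{j-1}$ and $Q_j+r_j$. Its volume $W_j$ satisfies
\begin{equation}\label{eq:count}
W_j+(b_j-r_j^*-r_j+r_{j-1})=N_e(s_j).
\end{equation}
A full level of side $\mu$ has at least $\mu^e$ points, so $b_j\ge r_j^*+r_j$. Thus $W_j\le N_e(n)$. By $(*)$, the free layers at one position belong to different grids.

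\medskip\noindent{\it Step 5. A coupled problem in $e$ variables.}
At each position $j<M$ we distinguish one level. If $j$ ends a block, it is the full level of $\mathcal R_*$, and we put $r=r_j^*$. Otherwise it is the full level of $\mathcal R_j$, and we put $r=r_j$. With $s=s_j$, let $\theta_s=\varepsilon^\gamma$, where $\gamma$ is given by Lemma~\ref{lem:transfer}(b) for this level and this $r$.

For every position $j$, with $s=s_j$, impose the following conditions on $(f_0,\ldots,f_n)\in\bigoplus_{t=0}^n\Pi_t^e$:
\begin{itemize}
\item[(i)] $f_s$ vanishes on the free layers and on the undistinguished levels at position $j$;
\item[(ii)] if $j<M$, the pair $(f_s,f_{s^-})$ satisfies \eqref{eq:coupled} on the distinguished level;
\item[(iii)] if $F_k$ is assigned to $j$, then $\partial^\beta f_s(0)=0$ for $\beta\in F_k$.
\end{itemize}
By Lemma~\ref{lem:transfer}, along a suitable sequence $\varepsilon\to0$ this system tends to one in which the $f_s$ are uncoupled. We check that each part of the limit is unisolvent.

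For $i<h$, the only conditions on $f_i$ come from the last position of $I_i$. They form a space $L''$ with $r=N_e(i)$, which is unisolvent on $\Pi_i^e$.

The polynomial $f_{s_j}$ must vanish on the free layers at position $j$ and be annihilated by a space $L_j$. This space is a sum of at most four spaces. Two come from the levels of $\mathcal R_j$ and $\mathcal R_{j+1}$ at position $j$. One is passed on from the level of $\mathcal R_{j-1}$ at position $j-1$, unless $j$ begins a block. The last, if present, comes from $\mathcal R_*$ or from (iii). The polynomials $q$ of the four reservoirs are pairwise coprime and do not vanish at $0$. Hence the sum is direct. It has width at most $2^{d+2}\mu_j$ and dimension
\[
\dim L_j=b_j-r_j^*-r_j+r_{j-1}.
\]
The free layers at position $j$ have independent nodes, and $L_j$ does not depend on them. By \eqref{eq:A} and \eqref{eq:count}, the induction assumption applies in degree $s_j$, with $2^{d+2}\mu_j$ in place of $m$. So the determinant of the conditions on $f_{s_j}$ is a nonzero polynomial in the $\bfy$-nodes of the free grids.

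We fix these nodes so that none of the $M$ determinants vanishes. We then fix $\varepsilon$ in our sequence so small that the system (i)--(iii) is unisolvent.

\medskip\noindent{\it Step 6. The $x$-nodes.}
Apply Lemma~\ref{lem:chains} to the chains $\Gamma_i$ and the numbers $\theta_s$, with $c_{\Gamma_h}=0$. Give the node $x_{s_j}$ to each free layer and to each section of a set $D_\sigma$ at position $j$. The one exception is the section of $D_\one$ in a distinguished level, which receives $x'_{s_j}$. In each $D_\sigma$, every node is now determined by its coordinate direction and its index. Therefore the grids that make up $D_\sigma$ remain product sets, and we have chosen nodes for all the given formats.

Let $\tau\to0$. By the first two limits of Lemma~\ref{lem:chains}, the vanishing of $f\in\Pi_n^d$ on all the grids tends to (i) and (ii). Since $k_{\Gamma_h}(s_{hg+1+k})=k$, the third limit shows that \eqref{eq:taylor} tends to (iii). Hence the conditions are unisolvent for small $\tau$. \qed

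\subsection{Discussion}
The restriction on the sides in Theorem~\ref{thm:main} has the right order.

\begin{proposition}\label{prop:sharp}
If a grid of format $(a_1,\ldots,a_d)$ imposes independent conditions on $\Pi_n^d$, then $a_1+\cdots+a_d\le n+d$. For $d\ge2$, Theorem~\ref{thm:main} is false with any constant smaller than $d$.
\end{proposition}
\begin{proof}
The tensor divided difference on the grid is a nontrivial combination of its evaluations. It annihilates every monomial of degree less than $\sum_i(a_i-1)$, which gives the first assertion. For the second, take $n=d(m-1)-1$ and one grid with all sides $m$. For large $m$ it has fewer than $N_d(n)$ points, and yet its conditions are dependent.
\end{proof}

It is instructive to compare the proof with the case of two planar grids. There $N_1(s)=s+1$ is linear in $s$, so all pairs of degrees $\{s,n-s\}$ require the same number of conditions. Chains of length two can then be filled by whole layers. For $d\ge3$ the function $N_{d-1}$ is strictly convex and this pairing fails. Lemma~\ref{lem:waring} replaces the pairs by chains of bounded length with a prescribed sum.

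\section{Application to Padua-like points}
\subsection{Main definitions}
Let $n\ge1$ and $N=N_d(n)$. We say that $\calA\subset[-1,1]^d$ is a set of \emph{Padua-like points of degree $n$ with $k$ grids} if it is a disjoint union of at most $k$ grids and is unisolvent for $\Pi_n^d$. The Padua points have $d=k=2$.

Let $V_n$ be the maximum of $|\vdm(\calA,\calB_n)|$ over all sets of $N$ points in the cube. It is attained at the Fekete points. The determinant is homogeneous in the coordinates of the points, of degree
\[
\ell_n=\sum_{|\alpha|\le n}|\alpha|=\frac{dn}{d+1}\,N .
\]
A sequence $(\calA_n)$ is \emph{asymptotically Fekete} if $\left(|\vdm(\calA_n,\calB_n)|/V_n\right)^{1/\ell_n}\to1$.

\subsection{Existence and size of the Vandermonde determinant}
\begin{corollary}\label{cor:padua}
Let $K_d=(2C_d)^d+d$. For every $n\ge1$ there is a set $\calA_n\subset[-1,1]^d$ of Padua-like points of degree $n$ with $K_d$ grids such that
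\begin{equation}\label{eq:fekete}
|\vdm(\calA_n,\calB_n)|\ \ge\ 2^{-\ell_n}\ \ge\ \big(2^d\sqrt N\big)^{-N}\,V_n .
\end{equation}
In particular, the sequence $(\calA_n)$ is asymptotically Fekete.
\end{corollary}
\begin{proof}
If $n<C_d$, we use $N\le C_d^d$ single points. Otherwise let $m=\lfloor n/C_d\rfloor$ and write
\[
N=k\,m^d+\sum_{i=0}^{d-1}c_im^i,\qquad0\le c_i<m .
\]
Take $k$ formats $(m,\ldots,m)$. For each $c_i\ne0$, add one format with one side $c_i$, with $i$ sides $m$, and with the other sides $1$. Since $N\le(n+1)^d\le(2C_dm)^d$, there are at most $K_d$ formats.

Let $\Phi$ be the Vandermonde determinant as a polynomial in all the nodes. It is nonzero, trivially in the first case and by Theorem~\ref{thm:main} in the second. It has integer coefficients and is homogeneous of degree $\ell_n$. Write each node as $(\zeta+\zeta^{-1})/2$, with its own variable $\zeta$ on the unit circle. The terms of degree $\ell_n$ of the resulting Laurent polynomial are those of $2^{-\ell_n}\Phi$. So one Fourier coefficient has modulus at least $2^{-\ell_n}$, and $|\Phi|\ge2^{-\ell_n}$ for some nodes in $[-1,1]$. These nodes define $\calA_n$. Its $N$ points are distinct because the determinant is nonzero.

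To bound $V_n$, replace each monomial $\bfz^\alpha$ by the corresponding product of monic Chebyshev polynomials. This does not change the determinant, and the product is bounded by $2^{d-|\alpha|}$ on the cube. Hadamard's inequality gives $V_n\le2^{-\ell_n}(2^d\sqrt N)^N$, which proves \eqref{eq:fekete}. Finally, $N\log(2^d\sqrt N)/\ell_n\to0$.
\end{proof}

By the theorem of Berman, Boucksom and Witt Nystr\"om \cite{BBW11}, asymptotically Fekete sequences in the cube equidistribute with respect to its equilibrium measure $\pi^{-d}\prod_i(1-z_i^2)^{-1/2}\,d\bfz$. Thus the sets $\calA_n$ have the product Chebyshev distribution in the limit, as the Padua points do.

\subsection{Possible improvements}
By Proposition~\ref{prop:sharp} and the arithmetic--geometric mean inequality, a grid contained in a unisolvent set has at most $((n+d)/d)^d$ points. Letting $n\to\infty$, we see that any number of grids that works in all degrees is at least $d^d/d!$. This bound equals $2$ in the plane, where the Padua points attain it. In three variables at least five grids are needed, and in general the number must grow at least exponentially with $d$.

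The constant $K_d$ given by our proof is far larger than this lower bound, and we have not evaluated it. We do not know the least number of grids for $d=3$. We also do not know whether, for $d\ge3$, a bounded number of grids is compatible with polynomial growth of the Lebesgue constant; the estimate \eqref{eq:fekete} does not imply this.

\end{document}
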